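# A corrected limit theorem for U-statistic parameters under measurement error, with a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank correlations and other expectations of $U$-statistics can be estimated from noisy data by plugging in a deconvolution density estimator. The main theorem of Bastian and Bissantz (2025) states that the estimation error, multiplied by $\sqrt n h^{1+\beta}$, has a normal limit with an explicit, generally positive variance. We show that this is false: once the hypotheses are repaired so that they can be met, the limit is zero.

We prove a corrected central limit theorem and its bootstrap version, using only Hoeffding's decomposition and Lindeberg's theorem. Examples show that the normalisation must depend on the kernel and that an additional hypothesis is needed. For Kendall's $\tau$ with Laplace errors and suitable bandwidths, the rate is $\sqrt n$ and the bootstrap test of Bastian and Bissantz has the intended level.

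## 1 Introduction

In the bivariate deconvolution model one observes
$$Z_i=X_i+\epsilon_i,\qquad i=1,\dots,n,$$
where all summands are independent, the $X_i\in\mathbb R^2$ have an unknown density $f$, and the $\epsilon_i$ have a known density $\psi$. Many measures of dependence have the form $\theta=\iint k(x,y)f(x)f(y)\,dx\,dy$ with a bounded symmetric kernel $k$. Replacing $f$ by a deconvolution estimator $\hat f_n$ with bandwidth $h$ gives an estimator $\hat\theta$.

**This note concerns the limit distribution of $\hat\theta$.** Bastian and Bissantz (2025), cited below as [BB], consider errors whose characteristic function decays like $|t|^{-\beta}$. Their Theorem 2.1 asserts that
$$\sqrt n\,h^{1+\beta}(\hat\theta-\theta)\xrightarrow{d}\mathcal N(0,4\sigma^2),\qquad \sigma^2=\int k_1^2f\int K_\infty^2. \tag{1}$$
Here $k_1(x)=\int k(x,y)f(y)\,dy$, and $K_\infty\ne0$ is the limit of the rescaled deconvolution kernels.

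**Statement (1) is false, so it cannot be given a simpler proof.** For $k\equiv1$ we have $\hat\theta=(\int\hat f_n)^2=1=\theta$ for every sample, whereas $\sigma^2=\int K_\infty^2>0$. We therefore determine what is true in its place.

**Contributions:**

Theorem 2.1 shows that the left side of (1) tends to zero for every bounded kernel, so no other positive variance can repair the statement. Theorems 2.2 and 2.3 give a central limit theorem and a bootstrap theorem at the correct scale. They need a condition that is absent from [BB], and Proposition 3.1 shows that it cannot be omitted. They need no moments of $X_1$ and no convergence of the deconvolution kernels. Theorem 4.1 verifies all conditions for Kendall's $\tau$.

*The method* is to write $\hat\theta$ as an exact $V$-statistic of the observations, with a kernel bounded by a multiple of $h^{-2\beta}$. One second moment estimate reduces it to a sum of bounded independent variables. The same estimate, applied conditionally, handles the bootstrap. This replaces the kernel approximation, truncation, poissonization and spatial blocking in [BB].

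**Further related literature:**

The tools are classical. The decomposition is due to Hoeffding (1948). Its use for kernels that depend on a bandwidth follows Powell, Stock and Stoker (1989), and its conditional use follows Bickel and Freedman (1981). Cattaneo, Crump and Jansson (2014) show that the bootstrap for such statistics can fail when the linear term does not dominate. Barthel and Jentsch (2026) give a general theory for kernels depending on $n$, including non-Gaussian limits.

*In deconvolution*, the estimator $\hat f_n$ and the formula for its mean go back to Stefanski and Carroll (1990). Closest to our approach is Butucea (2007), who estimates $\int f^2$ by a $U$-statistic of the noisy data and obtains $\sqrt n$-normality for smooth $f$. For linear functionals it is known that the rate depends on the smoothness of the functional relative to that of the noise; see Hall and Lahiri (2008) and Söhl and Trabs (2012). Benjrada, Durot and Lando (2026) give a bootstrap version of the latter's theorem. We know of no earlier correction of (1).

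**Outline.** Section 2 states the general results, Section 3 gives examples, and Section 4 treats Kendall's $\tau$. The proofs are in Section 5.

## 2 Results

Write $\Phi_q(t)=\int e^{i\langle t,x\rangle}q(x)\,dx$ for the Fourier transform, $\star$ for convolution and $\nabla^2$ for the Laplacian. Derivatives of densities are weak derivatives. For a random variable $\xi$ put $\|\xi\|_{L^2}=(\mathbb E\xi^2)^{1/2}$. Constants in $\lesssim$ and $\asymp$ do not depend on $n$, and $h=h_n\to0$ throughout.

For a kernel $K$ let $K_h=h^{-2}K(\cdot/h)$ and
$$K_n(x)=\frac1{4\pi^2}\int e^{-i\langle t,x\rangle}\frac{\Phi_K(t)}{\Phi_\psi(t/h)}\,dt,\qquad L_n=h^{-2}K_n(\cdot/h).$$
The estimators of [BB] are
$$\hat f_n(x)=\frac1n\sum_{i=1}^nL_n(x-Z_i),\qquad \hat\theta=\iint k(x,y)\hat f_n(x)\hat f_n(y)\,dx\,dy .$$

**Assumptions.**

- **(H1)** $\Phi_K$ is real, even, twice continuously differentiable and bounded by 1 in modulus. It vanishes outside $[-1,1]^2$ and equals 1 on $[-c,c]^2$ for some $c>0$.
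- **(H2)** $\Phi_\psi$ has no zeros, and $\|K_n\|_1\lesssim h^{-\beta}$ for some $\beta>0$.
- **(H3)** $f$ has integrable partial derivatives of order two.
- **(H4)** $\sqrt n\,h^{1+\beta}\to\infty$ and $\sqrt n\,h^{3+\beta}\to0$.
- **(H5)** $k$ is measurable, symmetric and bounded.

These ask no more than [BB] work with. In particular, the bound in (H2) follows from the estimate $h^\beta|K_n(z)|\lesssim(1+|z|)^{-m}$, $m\ge3$, recorded at the end of their Assumption 2.1.

**Remark: the printed hypotheses.** Three of the conditions (A1)–(A5) of [BB] cannot hold as printed, so read literally their theorem is vacuous. We use the following readings.

1. (A1) asks that the continuous function $\Phi_K$ equal 1 on $[-1,1]^2$ and vanish outside. The otherwise unused constant $c$ there indicates the version in (H1).
2. (A3) includes $\int_{\mathbb R^2}\sqrt{F(1-F)}<\infty$, where $F$ is the distribution function of $X_1$. Choose $a<b$ and $T$ with $F(a,T)>0$ and $\mathbb P(X_{11}>b)>0$. The integrand is bounded away from zero on $[a,b]\times[T,\infty)$, so the integral is always infinite. [BB] intend a condition implied by moments of order $2+\delta$. Our theorems need no tail condition, and our counterexamples have all moments.
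3. (A4) prints the bound $\|K_\infty-h^\beta K_n\|_1=o(n^{-1/2}h^{3})$. Since $\int K_\infty=0$ and $\int K_n=1$, the left side is at least $h^\beta$, which contradicts $\sqrt n h^{1+\beta}\to\infty$. We read $o(n^{-1/2}h^{-3})$, the bound used in their proof.

**Theorem 2.1.** *Under (H1)–(H5),*
$$\|\hat\theta-\theta\|_{L^2}\lesssim n^{-1/2}h^{-\beta}+n^{-1}h^{-2\beta}+h^2 ,$$
*and $\sqrt n\,h^{1+\beta}(\hat\theta-\theta)\to0$ in mean square. Hence (1) holds if and only if $\sigma^2=0$.*

The discrepancy arises in the proof of Theorem 5.7 of [BB], in the formula for $\operatorname{Var}(V_{jk})$. The variance of an integral $\int a(x)\xi(x)\,dx$ of a random field is computed there as $\int a(x)^2\operatorname{Var}\xi(x)\,dx$. Its value is $\iint a(x)a(y)\operatorname{Cov}(\xi(x),\xi(y))\,dx\,dy$. This is why (1) shows the rate for estimating $f$ at a point.

To describe the correct scale, define
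$$k_n(z,z')=\iint k(x,y)L_n(x-z)L_n(y-z')\,dx\,dy,\qquad u_n(z)=\mathbb E\,k_n(z,Z_1),$$
and put
$$\theta_n=\mathbb E\,u_n(Z_1),\qquad s_n^2=\operatorname{Var}u_n(Z_1),\qquad \lambda_n=2s_n/\sqrt n,$$
$$\rho_n^2=\mathbb E\,k_n(Z_1,Z_2)^2+\mathbb E\,k_n(Z_1,Z_1)^2 .$$
The additional hypothesis is
$$\rho_n+h^{-\beta}=o(\sqrt n\,s_n). \tag{C}$$
We will see that $\rho_n\lesssim h^{-2\beta}$, so (C) holds whenever $\sqrt n\,h^{2\beta}s_n\to\infty$. In particular, it follows from (H4) if $\beta\le1$ and $\liminf s_n>0$.

**Theorem 2.2.** *Under (H1), (H2), (H5) and (C),*
$$(\hat\theta-\theta_n)/\lambda_n\xrightarrow{d}\mathcal N(0,1).$$
*The centring $\theta_n$ may be replaced by $\mathbb E\hat\theta$. It may be replaced by $\theta$ if and only if*
$$\theta_n-\theta=o(\lambda_n). \tag{D}$$

### 2.1 The bootstrap

Let $\hat\theta^*$ be the estimator computed from a sample $Z_1^*,\dots,Z_n^*$ from the empirical distribution of the data. Write $\mathbb P^*$ and $\mathbb E^*$ for probability and expectation given the data. Theorem 2.2 of [BB] is the bootstrap analogue of (1), and it needs the same correction.

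**Theorem 2.3.** *(i) Under (H1)–(H5), $\sqrt n\,h^{1+\beta}(\hat\theta^*-\hat\theta)\to0$ in mean square.*

*(ii) Under (H1), (H2), (H5) and (C), with $G$ standard normal,*
$$\sup_t\big|\mathbb P^*(\hat\theta^*-\hat\theta\le\lambda_nt)-\mathbb P(G\le t)\big|\to0\qquad\text{and}\qquad\frac{\mathbb E^*(\hat\theta^*-\hat\theta)^2}{\lambda_n^2}\to1$$
*in probability.*

Fix $\alpha\in(0,1)$ and let $q^*$ be the conditional $(1-\alpha)$-quantile of $\hat\theta^*-\hat\theta$. The bootstrap test of [BB] rejects the hypothesis $|\theta|\le\Delta$ when $|\hat\theta|-\Delta\ge q^*$. The factor $\sqrt n h^{1+\beta}$ cancels from this rule, so the test can be justified without (1).

**Corollary 2.4.** *Assume (H1), (H2), (H5), (C), (D) and $\lambda_n\to0$. The last condition is automatic under (H4). For $\Delta>0$,*
$$\lim_{n\to\infty}\mathbb P(|\hat\theta|-\Delta\ge q^*)=\begin{cases}0,&|\theta|<\Delta,\\ \alpha,&|\theta|=\Delta,\\ 1,&|\theta|>\Delta.\end{cases}$$

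**Remark: confidence intervals.** Under the same conditions, Theorems 2.2 and 2.3(ii) and Slutsky's lemma show that the interval $\hat\theta\pm z_{1-\alpha/2}\{\mathbb E^*(\hat\theta^*-\hat\theta)^2\}^{1/2}$ has asymptotic coverage $1-\alpha$. Here $z_{1-\alpha/2}$ is the standard normal quantile.

## 3 Examples

The bivariate Laplace law has $\Phi_\psi(t)=(1+|t|^2)^{-1}$. It is the law of a standard normal vector multiplied by $\sqrt{2E}$, where $E$ is an independent standard exponential variable. Its density is positive, and its marginals have density $e^{-|x|}/2$. If $\Phi_K$ is infinitely differentiable and satisfies (H1), then $K$ is a Schwartz function and
$$\beta=2,\qquad K_n=K-h^{-2}\nabla^2K,\qquad K_\infty=-\nabla^2K. \tag{2}$$

In this section we take such $\psi$ and $K$, the standard normal density $f$, and $h=n^{-\eta}$ with $1/10<\eta<1/6$. Then (H1)–(H4) hold, and
$$\|K_\infty-h^2K_n\|_1=h^2\|K\|_1=o(n^{-1/2}h^{-3}).$$
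So for bounded symmetric $k$, all hypotheses of [BB] hold in the readings above.

For $0<\gamma<2$ define the bounded function
$$w(x)=\sum_{j\ge1}\frac{4^{j\gamma}}{1+16^j}\sin(4^jx_1).$$

**Proposition 3.1.** *There are numbers $v_n\asymp h^{-\gamma}$ with the following properties.*

*(a) For $k(x,y)=w(x)+w(y)$ we have $\sqrt n(\hat\theta-\theta)/(2v_n)\xrightarrow{d}\mathcal N(0,1)$.*

*(b) For $k(x,y)=\sin x_1+\sin y_1+w(x)w(y)$, the sequence $s_n$ is eventually a positive constant. If $\gamma>1/(4\eta)$, then $n(\hat\theta-\theta)/v_n^2\xrightarrow{d}\chi_1^2$.*

By (a), every rate $\sqrt n h^\gamma$ with $0<\gamma<2$ occurs for the same $f$, $\psi$, $K$ and $h$. The normalisation must therefore depend on $k$.

By (b), for every $\eta\in(1/8,1/6)$ there is a kernel with $\liminf s_n>0$ and a non-normal limit. For $\eta<1/8$, condition (C) holds for every kernel with $\liminf s_n>0$. Thus (C) cannot be omitted, and in this model the exponent $2\beta$ in its sufficient condition is sharp.

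## 4 Kendall's $\tau$ under Laplace errors

Kendall's $\tau$ has the kernel $k(x,y)=\kappa(x-y)$, where $\kappa(x)=\operatorname{sgn}(x_1x_2)$.

**Theorem 4.1.** *Let $\psi$ be the Laplace density of Section 3. Let $\Phi_K$ satisfy (H1), be infinitely differentiable, and be even in each coordinate. Suppose that $f$ has integrable partial derivatives of orders 2 and $\ell$, for an integer $\ell\ge2$. If $nh^7\to\infty$ and $nh^{4\ell}\to0$, then for Kendall's $\tau$*
$$\sqrt n(\hat\theta-\theta)\xrightarrow{d}\mathcal N(0,4s^2),\qquad s^2=\operatorname{Var}u(Z_1)>0,\qquad u=\kappa\star(f-\nabla^2f).$$
*The conclusions of Theorem 2.3(ii) and Corollary 2.4 also hold.*

For $\ell=2$ the smoothness assumption is just (H3). The theorem then covers $h=n^{-\eta}$ with $1/8<\eta<1/7$, which lies inside the range (H4). For normal $f$ it covers $0<\eta<1/7$. We make no claim about the level of the test for $\eta\ge1/7$, or about the thresholded estimator used in the simulations of [BB].

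## 5 Proofs

We use Lindeberg's theorem in the following form. Suppose that, for each $n$, the variables $\xi_1,\dots,\xi_n$ are i.i.d., centred and bounded by a constant $b_n=o(\sqrt n)$, and that their variance tends to 1. Then $n^{-1/2}\sum_i\xi_i\xrightarrow{d}\mathcal N(0,1)$.

**Proof of Theorems 2.1 and 2.2.** We use Lemmas 5.1 and 5.2, which are proved below. By the definition of $\hat f_n$,
$$\hat\theta=n^{-2}\sum_{i,j}k_n(Z_i,Z_j).$$
Since $\Phi_{L_n}(t)\Phi_\psi(t)=\Phi_K(ht)$, we have $L_n\star\psi=K_h$. Hence $\mathbb EL_n(x-Z_1)=\bar f_n(x)$, where $\bar f_n=K_h\star f$. Fubini's theorem gives
$$u_n(z)=\iint k(x,y)L_n(x-z)\bar f_n(y)\,dx\,dy,\qquad\theta_n=\iint k(x,y)\bar f_n(x)\bar f_n(y)\,dx\,dy. \tag{3}$$
Now $\|L_n\|_1=\|K_n\|_1\lesssim h^{-\beta}$, and $\|\bar f_n\|_1\le\|K\|_1<\infty$ by Lemma 5.2. Therefore
$$\rho_n\le\sqrt2\,\|k_n\|_\infty\lesssim h^{-2\beta},\qquad s_n\le\|u_n\|_\infty\lesssim h^{-\beta}. \tag{4}$$
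Lemma 5.1 with $H=k_n$ yields
$$\hat\theta-\theta_n=\frac2n\sum_{i=1}^n\big(u_n(Z_i)-\theta_n\big)+R_n,\qquad\|R_n\|_{L^2}\le\frac{10\rho_n}n. \tag{5}$$

*Theorem 2.1.* By (3), (H3) and Lemma 5.2 with $\ell=1$,
$$|\theta_n-\theta|\le\|k\|_\infty(\|K\|_1+1)\|\bar f_n-f\|_1\lesssim h^2 .$$
The linear term in (5) has norm $2s_n/\sqrt n$, so (4) gives the stated bound. After multiplication by $\sqrt n h^{1+\beta}$ that bound becomes
$$h+\frac{h^2}{\sqrt n\,h^{1+\beta}}+\sqrt n\,h^{3+\beta},$$
which tends to zero by (H4).

*Theorem 2.2.* The variables $\xi_i=(u_n(Z_i)-\theta_n)/s_n$ are i.i.d. with mean 0 and variance 1. They are bounded by $b_n=2\|u_n\|_\infty/s_n$, which is $o(\sqrt n)$ by (4) and (C). By (5) and (C),
$$\frac{\hat\theta-\theta_n}{\lambda_n}=\frac1{\sqrt n}\sum_{i=1}^n\xi_i+\frac{R_n}{\lambda_n},\qquad\Big\|\frac{R_n}{\lambda_n}\Big\|_{L^2}\le\frac{5\rho_n}{\sqrt n\,s_n}\to0 .$$
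Lindeberg's theorem gives the limit. We may centre at $\mathbb E\hat\theta$ because $\mathbb E\hat\theta-\theta_n=\mathbb ER_n=o(\lambda_n)$. Finally, a deterministic shift preserves a standard normal limit exactly when it tends to zero, which gives (D). ∎

**Lemma 5.1** (Hoeffding's decomposition). *Let $W_1,\dots,W_n$ be i.i.d., $n\ge2$, and let $H$ be bounded, measurable and symmetric. Put $U(z)=\mathbb EH(z,W_1)$, $\mu=\mathbb EU(W_1)$ and $\rho^2=\mathbb EH(W_1,W_2)^2+\mathbb EH(W_1,W_1)^2$. Then*
$$\frac1{n^2}\sum_{i,j}H(W_i,W_j)-\mu=\frac2n\sum_i\big(U(W_i)-\mu\big)+R,\qquad\|R\|_{L^2}\le\frac{10\rho}n .$$

*Proof.* Let $r(z,z')=H(z,z')-U(z)-U(z')+\mu$, so that $R=n^{-2}\sum_{i,j}r(W_i,W_j)$. By the triangle and Jensen inequalities, each $r(W_i,W_j)$ has norm at most $4\rho$.

We have $\mathbb E\,r(z,W_1)=0$ for every $z$. Two different pairs $i<j$ and $i'<j'$ contain an index that occurs only once. Integrating over that variable shows that $r(W_i,W_j)$ and $r(W_{i'},W_{j'})$ are orthogonal. Treating the $n$ diagonal terms separately, we get
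$$\|R\|_{L^2}\le\frac{4\rho}{n^2}\Big(n+2\binom n2^{1/2}\Big)\le\frac{10\rho}n.\qquad∎$$

**Lemma 5.2.** *Under (H1), $K$ is integrable. If $\ell\ge1$ is an integer and both $q$ and $(\nabla^2)^\ell q$ are integrable, then $\|K_h\star q-q\|_1\lesssim h^{2\ell}$.*

*Proof.* We use a standard criterion. Let $\phi$ be a $C^2$ function with $\phi,\nabla^2\phi\in L^2(\mathbb R^2)$. By Plancherel's theorem its inverse Fourier transform $J$ satisfies $(1+|x|^2)J\in L^2(\mathbb R^2)$. By the Cauchy–Schwarz inequality, $J$ is integrable.

This applies to $\Phi_K$. It also applies to $\phi(t)=(1-\Phi_K(t))|t|^{-2\ell}$, which vanishes near 0 and equals $|t|^{-2\ell}$ outside $[-1,1]^2$. For the corresponding $J$, comparison of Fourier transforms gives
$$q-K_h\star q=h^{2\ell}\,J_h\star(-\nabla^2)^\ell q .$$
The $L^1$ norm of the right side is at most $h^{2\ell}\|J\|_1\|(\nabla^2)^\ell q\|_1$. ∎

### 5.1 Bootstrap

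**Proof of Theorem 2.3.** We use the expansion in Lemma 5.3 below. Its linear term has norm at most $2s_n/\sqrt n$, so (i) follows from (4) and (H4) exactly as Theorem 2.1 did.

For (ii), put $\xi_i^*=(u_n(Z_i^*)-\mathbb E^*u_n(Z_1^*))/s_n$. Then
$$(\hat\theta^*-\hat\theta)/\lambda_n=n^{-1/2}\sum_i\xi_i^*+R_n^*/\lambda_n .$$
Given the data, the $\xi_i^*$ are i.i.d., centred and bounded by $b_n$. Their conditional variance is $n^{-1}\sum_i\xi_i^2-(n^{-1}\sum_i\xi_i)^2$. The first term has mean 1 and variance at most $b_n^2/n\to0$, and the subtracted term has mean $1/n$. So the conditional variance tends to 1 in probability. By Lemma 5.3 and (C), $\mathbb E^*(R_n^*/\lambda_n)^2\to0$ in probability. These two limits give the second claim of (ii).

Every subsequence has a further subsequence along which both limits hold almost surely. Along it, Lindeberg's theorem gives conditional convergence to $\mathcal N(0,1)$ almost surely. The distribution functions converge uniformly because their limit is continuous. This proves the first claim. ∎

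**Lemma 5.3.** *Under (H1), (H2) and (H5), with the norm taken over both the data and the resampling,*
$$\hat\theta^*-\hat\theta=\frac2n\sum_i\big(u_n(Z_i^*)-\mathbb E^*u_n(Z_1^*)\big)+R_n^*,\qquad\|R_n^*\|_{L^2}\le\frac{19\rho_n}n .$$

*Proof.* Apply Lemma 5.1 conditionally, with $W_i=Z_i^*$ and $H=k_n$. Then $\mu=\hat\theta$, $U(z)=n^{-1}\sum_jk_n(z,Z_j)$, and
$$\rho^2=n^{-2}\sum_{i,j}k_n(Z_i,Z_j)^2+n^{-1}\sum_ik_n(Z_i,Z_i)^2 .$$
Since $\mathbb E\rho^2\le2\rho_n^2$, the remainder has norm at most $15\rho_n/n$.

It remains to replace $U$ by $u_n$ in the linear term. With $e=U-u_n$, this changes the term by $\frac2n\sum_i(e(Z_i^*)-\mathbb E^*e(Z_1^*))$. By conditional independence and exchangeability of the data, the second moment of this change is at most $4n^{-1}\mathbb E\,e(Z_1)^2$. Now
$$e(Z_1)=\frac1n\sum_j\big(k_n(Z_1,Z_j)-u_n(Z_1)\big).$$
Given $Z_1$, the first summand is constant and the others are independent and centred. The summands are therefore orthogonal, and each has norm at most $2\rho_n$. Thus $\mathbb E\,e(Z_1)^2\le4\rho_n^2/n$, and the change has norm at most $4\rho_n/n$. ∎

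**Proof of Corollary 2.4.** By (4), condition (H4) implies $\lambda_n\to0$. Theorem 2.3(ii) gives $q^*/\lambda_n\to z_{1-\alpha}$ in probability. Hence $q^*\to0$ and, by Theorem 2.2, $\hat\theta\to\theta$ in probability. This settles the cases $|\theta|\ne\Delta$.

If $|\theta|=\Delta>0$, then $|\hat\theta|-\Delta=\operatorname{sgn}(\theta)(\hat\theta-\theta)$ with probability tending to one. Theorem 2.2 and Slutsky's lemma give the limit $\alpha$. ∎

### 5.2 Examples and Kendall's $\tau$

**Proof of Proposition 3.1.** Since $\Phi_{L_n}(t)=(1+|t|^2)\Phi_K(ht)$ is real,
$$\int\sin(\omega x_1)L_n(x-z)\,dx=(1+\omega^2)\Phi_K(h\omega,0)\sin(\omega z_1). \tag{6}$$
Termwise integration gives
$$w_n(z):=\int w(x)L_n(x-z)\,dx=\sum_{j\ge1}a_j\sin(4^jz_1),\qquad a_j=4^{j\gamma}\Phi_K(4^jh,0).$$
As $a_j=0$ for $4^jh>1$, we have $\|w_n\|_\infty\le\sum_j|a_j|\lesssim h^{-\gamma}$. By symmetry, $\mathbb Ew_n(Z_1)=0$, and $\theta=0$ for both kernels. Put $v_n=\|w_n(Z_1)\|_{L^2}$.

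Let $m=m_n\to\infty$ be the largest integer with $4^mh\le c$, so that $a_m=4^{m\gamma}\asymp h^{-\gamma}$. The characteristic function of $Z_{11}$ is $\varphi(t)=e^{-t^2/2}/(1+t^2)$. Uniformly in $j\ge1$,
$$2\,\mathbb E[\sin(4^jZ_{11})\sin(4^mZ_{11})]=\varphi(4^j-4^m)-\varphi(4^j+4^m)=\mathbf 1\{j=m\}+o(1).$$
Hence $v_n\ge\mathbb E[w_n(Z_1)\sin(4^mZ_{11})]=a_m/2+o(h^{-\gamma})$, and so $v_n\asymp h^{-\gamma}$. The functions $w_n/v_n$ are thus uniformly bounded, and Lindeberg's theorem gives
$$T_n:=\frac1{\sqrt n\,v_n}\sum_iw_n(Z_i)\xrightarrow{d}\mathcal N(0,1).$$

In (a) we have $\hat\theta=2v_nT_n/\sqrt n$, which proves the claim.

In (b), for $h\le c$, formula (6) gives $k_n(z,z')=2\sin z_1+2\sin z_1'+w_n(z)w_n(z')$. Thus $u_n(z)=2\sin z_1$, so $s_n$ is a positive constant. Moreover,
$$\frac{n\hat\theta}{v_n^2}=T_n^2+\frac4{v_n^2}\sum_i\sin Z_{i1}.$$
The last term has norm $\lesssim\sqrt n\,h^{2\gamma}=n^{1/2-2\gamma\eta}$, which tends to zero when $\gamma>1/(4\eta)$. ∎

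**Proof of Theorem 4.1.** By (2), condition (H2) holds with $\beta=2$. We show that
$$s_n\to s>0,\qquad\rho_n\lesssim h^{-7/2},\qquad|\theta_n-\theta|\lesssim h^{2\ell}.$$
With the bandwidth conditions these give (C), (D) and $\lambda_n\to0$, so all assertions follow from Section 2.

*The variance.* The function $L_n$ is even, and $L_n\star f=K_h\star(f-\nabla^2f)$. So (3) gives $u_n=(K\star K)_h\star u$. As the convolution of a bounded function with an integrable one, $u$ is bounded and uniformly continuous. Since $\int K\star K=1$, it follows that $u_n\to u$ uniformly, and hence $s_n\to s$.

By dominated convergence, $u(t,\pm t)\to\pm\int(f-\nabla^2f)=\pm1$ as $t\to\infty$. Thus the continuous function $u$ is not constant. The density of $Z_1$ is positive, so $s>0$.

*The remainder.* Put $N_n=K_n\star K_n$. By (2), this function is even in each coordinate, has integral 1, and satisfies $\int(1+|v|)|N_n(v)|\,dv\lesssim h^{-4}$. A change of variables gives
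$$k_n(z,z')=\int\kappa(z-z'+hv)N_n(v)\,dv .$$
Since $\kappa$ is odd in its first coordinate, $k_n(z,z)=0$.

Let $D=Z_1-Z_2$. Both coordinates of $D$ have densities bounded by $1/2$, because the marginals of $\psi$ do. We can have $\kappa(D+hv)\ne\kappa(D)$ only if $|D_1|\le h|v|$ or $|D_2|\le h|v|$, an event of probability at most $2h|v|$. Minkowski's integral inequality yields
$$\rho_n=\|k_n(Z_1,Z_2)\|_{L^2}\le1+2\int\sqrt{2h|v|}\,|N_n(v)|\,dv\lesssim h^{-7/2}.$$

*The bias.* Let $\check f(x)=f(-x)$ and $q=f\star\check f$. Then $\theta=\int\kappa\,q$, and by (3), $\theta_n=\int\kappa\,\big((K\star K)_h\star q\big)$. The function $(\nabla^2)^\ell q$ is a finite sum of terms $\partial^af\star\partial^b\check f$ with multi-indices $a,b$ of order $\ell$, so it is integrable. The kernel $K\star K$ has Fourier transform $\Phi_K^2$ and satisfies (H1). Lemma 5.2 therefore gives $|\theta_n-\theta|\lesssim h^{2\ell}$. ∎
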